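\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pconv}{\xrightarrow{p}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}

\title{\bf A Short Consistency Proof for the Partitioned Wild Bootstrap in Panel Data Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The partitioned wild bootstrap of Galvao, Lamarche and Parker (2025) is a resampling method for fixed effects quantile regression with serially dependent panel data. In this paper, we give a short, self-contained proof of its consistency theorem, at the original rate $N(\log T)^4/T\to0$ and without two of the original assumptions. One quadratic expansion of the profiled objective function yields the limit laws of both the estimator and its bootstrap version. The original statement needs one correction. The cell length must reproduce the long-run variance exactly, as the original proof takes for granted, and an example shows that the printed assumptions do not ensure this. We prove that this matching condition is necessary and sufficient for consistency.
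\end{abstract}

\section{Introduction}

Quantile regression, introduced by \citet{KB78}, was extended to panels with individual effects by \citet{Koenker04}. The resulting fixed effects quantile regression (FE-QR) estimator is hard to analyze because its objective function is not smooth and has one intercept for each of the $N$ units. \citet{KGM12} proved asymptotic normality when the number of periods $T$ grows somewhat faster than $N^2$. For serially dependent data, \citet{GGV20} weakened the requirement to $N(\log T)^4/T\to0$.

Bootstrap inference for such models has been studied by \citet{LP23} and \citet{GPX24}. More recently, \citet{GLP25}, henceforth GLP, proposed the partitioned wild bootstrap (PWB), which attaches one weight of the type used by \citet{FHH11} to each cell of consecutive periods. Their Theorem~1 asserts that the PWB consistently estimates the law of the slope estimator. Its proof, the only one we know of, first establishes consistency and preliminary rates for the bootstrap estimator. It then expands the score equations and refines the remainder through expansions of leave-one-cell-out estimators. It uses eight auxiliary lemmas, together with the limit theorem and several empirical process results of \citet{KGM12} and \citet{GGV20}.

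This paper gives a proof that needs none of those results. It rests on the fact that a fitted intercept is a sample quantile. Deleting a few observations moves a sample quantile by a few ranks, and perturbing the observations moves it by no more than the perturbation. Hence all the fitted values that arise for one unit lie in a single small set, which depends on that unit alone. We maximize the unit's remainder over this set and bound two moments of the maximum. This one step deals with the intercepts, the estimated slope inside the bootstrap errors, ties and multiple minimizers, and it covers the sample and the bootstrap problems together. Apart from textbook facts, such as Bernstein's inequality and the central limit theorem for independent variables, we cite only the convexity lemma.

The theorem cannot be proved exactly as printed. GLP define the cell length by two inequalities that bracket the long-run variance, and the last step of their proof treats one of them as an equality. We exhibit a design that meets all of their assumptions and in which the conclusion fails. We prove that the conclusion holds if and only if the equality does, so the result covers every case in which the original statement is true.

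Several ingredients are borrowed. The convexity method is that of \citet{Pollard91} and \citet{HP93}. \citet{AHW26} and \citet{CW26} apply it to the profiled FE-QR objective and use order statistics to find the bias of the estimator, the second paper under serial dependence. They allow larger $N$ than we do, but their theorems concern the estimator and its jackknife corrections, not errors built from fitted residuals. Bounding the mean of each unit's remainder separately from its variance, and leaving out observations to do so, comes from \citet{VCC19} and \citet{GGV20}; GLP and \citet{CW26} use related devices. The density calculation for the weights is due to \citet{FHH11}. What is new is the reduction to one small set per unit, which takes the place of all expansions of the intercepts.

Section~\ref{sec:model} describes the model. Section~\ref{sec:pwb} defines the bootstrap and states the theorem. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app}.

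\section{Inference for fixed effects quantile regression}\label{sec:model}

Fix $\tau\in(0,1)$. The sample $S=\{(y_{it},x_{it}):i\le N,\ t\le T\}$, with $x_{it}\in\R^p$, satisfies
\[
y_{it}=x_{it}'\beta_0+\alpha_{i0}+u_{it},\qquad \PP\{u_{it}\le0\mid x_{it}\}=\tau .
\]
Let $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. The FE-QR estimator $(\hat\beta,\hat\alpha)$ is any measurable minimizer over $\R^{p+N}$ of
\begin{equation}\label{eq:feqr}
\sum_{i=1}^N\sum_{t=1}^T\rho_\tau(y_{it}-x_{it}'\beta-\alpha_i).
\end{equation}
Restricted parameter spaces are covered by Remark~\ref{rem:space}. We use the following conditions of GLP and keep their labels.

\begin{itemize}
\item[(A1)] The units are independent. Each process $\{(y_{it},x_{it})\}_{t\ge1}$ is strictly stationary, and its $\beta$-mixing coefficient at lag $k$ is at most $C\varrho^k$, where $C$ and $\varrho\in(0,1)$ do not depend on $i$.
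\item[(A3)] Given $x_{it}=x$, the error has a density $f_i(u\mid x)$. Uniformly in $i$ and $x$, this density and its derivative in $u$ are bounded, and the density is bounded away from zero near $u=0$.
\item[(A4)] $\|x_{it}\|\le M$ almost surely.
\item[(A5)] Put $f_{it}=f_i(0\mid x_{it})$, $\tilde x_{it}=x_{it}-\E[f_{it}x_{it}]/\E[f_{it}]$ and $H_i=\E[f_{it}\tilde x_{it}\tilde x_{it}']$. The matrices
\[
D_N=\frac1N\sum_{i=1}^NH_i,\qquad
V_{NT}=\frac1N\sum_{i=1}^N\Var\Big(\frac1{\sqrt T}\sum_{t=1}^T\tilde x_{it}\psi_\tau(u_{it})\Big)
\]
have nonsingular limits $D$ and $V$.
\end{itemize}

GLP impose two further conditions, which we need only when checking the counterexample. Their (A2) bounds the conditional densities of the pairs $(u_{it},u_{i,t+k})$ uniformly. Their (A6) asks that $V$ be at least as large as it would be under serial independence, and that
\begin{equation}\label{eq:A6}
\E[I(u_{it}<0,\,u_{i,t+k}<0)\,\tilde x_{it}\tilde x_{i,t+k}']\le\tau\,\E[\tilde x_{it}\tilde x_{i,t+k}'],\qquad k\ge1 .
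\end{equation}
Inequalities between matrices refer to the positive semidefinite order.

\section{Partitioned wild bootstrap}\label{sec:pwb}

\subsection{Definition}

Divide the periods into consecutive cells of length $l$, the last of which may be shorter. Draw one weight for each unit and cell, and let $w_{it}$ be the weight of unit $i$ in the cell containing $t$. The bootstrap estimator $(\beta^*,\alpha^*)$ minimizes \eqref{eq:feqr} with $y_{it}$ replaced by
\[
y_{it}^*=x_{it}'\hat\beta+\hat\alpha_i+w_{it}|\hat u_{it}|,\qquad
\hat u_{it}=y_{it}-x_{it}'\hat\beta-\hat\alpha_i .
\]
The weights obey the following conditions.
\begin{itemize}
\item[(B1)] They are drawn from a distribution function $G$, independently across units and cells and independently of $S$.
\item[(B2)] $G(0)=\tau$.
\item[(B3)] The support of $G$ is bounded and bounded away from zero.
\item[(B4)] $\int_{w<0}|w|^{-1}\,dG(w)=\int_{w>0}|w|^{-1}\,dG(w)=1/2$.
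\end{itemize}

\subsection{Partition length}

With cells of length $l$, the bootstrap counterpart of $V_{NT}$ is
\[
W_N(l)=\frac{\tau(1-\tau)}{Nl}\sum_{i=1}^N
\E\Big[\Big(\sum_{t=1}^l\tilde x_{it}\Big)\Big(\sum_{t=1}^l\tilde x_{it}\Big)'\Big].
\]
In the notation of GLP, this is the symmetric part of $V_{NT}^0+\mathcal V_N(l)$. Write $W(l)$ for its limit when there is one. GLP work with a bounded length $l^{\mathrm o}$ such that
\begin{equation}\label{eq:bracket}
W(l^{\mathrm o})\le V\le W(l^{\mathrm o}+1),
\end{equation}
or with an estimate of it. The proof of their Lemma~4, which completes the proof of their theorem, identifies $W(l^{\mathrm o})$ with $V$. This does not follow from \eqref{eq:bracket}, so we make it explicit.

\subsection{Bootstrap consistency}

\begin{theorem}\label{thm}
Suppose that (A1), (A3)--(A5) and (B1)--(B4) hold, and that $N,T\to\infty$ with $N(\log T)^4/T\to0$.
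\begin{itemize}
\item[(a)] $\sqrt{NT}(\hat\beta-\beta_0)$ converges in distribution to $\calN(0,D^{-1}VD^{-1})$.
\item[(b)] If $l$ is fixed and $W_N(l)\to W(l)$, the law of $\sqrt{NT}(\beta^*-\hat\beta)$ given $S$ converges weakly, in probability, to $\calN(0,D^{-1}W(l)D^{-1})$.
\item[(c)] Let the cell length $\hat l$ be a constant, or any function of $S$ that is bounded in probability. Then
\begin{equation}\label{eq:consistency}
\sup_{v\in\R^p}\Big|\PP\big\{\sqrt{NT}(\beta^*-\hat\beta)\le v\mid S\big\}
-\PP\big\{\sqrt{NT}(\hat\beta-\beta_0)\le v\big\}\Big|\pconv0
\end{equation}
if and only if $W_N(\hat l)\pconv V$.
\end{itemize}
\end{theorem}

Display \eqref{eq:consistency} is the conclusion of Theorem~1 of GLP. Part (a) is the limit theorem of \citet{GGV20}, which GLP quote. Here it follows from the same lemma as part (b).

\begin{rem}\label{rem:mix}
Part (b) shows what \eqref{eq:bracket} delivers without the equality. For any coordinate of $\beta_0$, percentile intervals have asymptotic coverage at most nominal with length $l^{\mathrm o}$, and at least nominal with length $l^{\mathrm o}+1$. When $p=1$, the two lengths can be combined. Choose $\pi\in[0,1]$ with $V=\pi W(l^{\mathrm o})+(1-\pi)W(l^{\mathrm o}+1)$, and use length $l^{\mathrm o}$ for the first $\lfloor\pi T\rfloor$ periods and $l^{\mathrm o}+1$ for the rest. The proof of (b) applies to this partition, the covariance \eqref{eq:bootcov} tends to $V$, and \eqref{eq:consistency} holds.
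\end{rem}

\section{A counterexample}\label{sec:example}

This section shows that the matching condition does not follow from the assumptions of GLP. Take $p=1$, $\tau=1/2$, $\beta_0=\alpha_{i0}=0$, and weights equal to $\pm1$ with probability $1/2$ each. Let
\[
x_{it}=(\zeta_{it}+\zeta_{i,t-1})/\sqrt2,\qquad u_{it}=(\nu_{it}+\nu_{i,t-1})/\sqrt2,
\]
where the $\zeta_{it}$ are fair random signs, the $\nu_{it}$ are standard normal, and all of them are independent. The data are $1$-dependent, and (A1)--(A4) and (B1)--(B4) hold.

Here $\tilde x_{it}=x_{it}$ and $D=(2\pi)^{-1/2}$. Both series have variance one and first autocorrelation $1/2$, so
\[
\PP\{u_{it}<0,\,u_{i,t+1}<0\}=\frac14+\frac{\arcsin(1/2)}{2\pi}=\frac13 .
\]
Consequently,
\[
V=\frac14+2\cdot\frac12\Big(\frac13-\frac14\Big)=\frac13,\qquad
W_N(l)=\frac{l+(l-1)}{4l}=\frac12-\frac1{4l}.
\]
Thus (A5) holds. So does (A6), because $V>1/4$ and \eqref{eq:A6} reads $1/6\le1/4$ for $k=1$ and $0\le0$ for $k\ge2$. Since $W(1)=1/4$ and $W(2)=3/8$, condition \eqref{eq:bracket} holds with $l^{\mathrm o}=1$.

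However, $|W_N(l)-V|\ge1/24$ for every integer $l\ge1$. By Theorem~\ref{thm}(c), \eqref{eq:consistency} fails for $l^{\mathrm o}$ and for every other length that is bounded in probability. The nominal 90\% percentile interval has limiting coverage of about 84.6\% for $l=1$ and 91.9\% for $l=2$. The mixed partition of Remark~\ref{rem:mix}, with one third of the periods in cells of length one, is consistent.

\section{Conclusion}\label{sec:conclusion}

The large sample theory of the PWB follows from convexity and two elementary stability properties of sample quantiles. The method is consistent exactly when its cells reproduce the long-run variance of the score. With one regressor, mixing two adjacent lengths achieves this under \eqref{eq:bracket}. With several regressors a whole matrix has to be matched, and we leave the design of weights for that purpose open.

\appendix
\section{Proof of the main results}\label{app}

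Put $n=NT$ and $d=T^{-1/2}\log T$. Then $n^{-1/2}=o(d)$, and the rate condition says precisely that
\begin{equation}\label{eq:rate}
d^2=o(n^{-1/2}).
\end{equation}
Probabilities refer to the joint law of data and weights unless we condition explicitly. Except in the proof of part (c), the partition is any nonrandom one into cells of at most $l$ consecutive periods, with $l$ fixed. The letters $c$ and $C$ denote positive constants that do not depend on $i$, $t$, $N$ or $T$. Bounds are asserted for all large $T$, uniformly in $i$; in particular $N\le T$. The suprema below are semialgebraic functions of the data and weights, and hence measurable.

Replacing $x_{it}$ by $\tilde x_{it}$ only reparametrizes the intercepts, leaving slopes and residuals unchanged. We make this replacement and drop the tilde, so that
\begin{equation}\label{eq:orth}
\|x_{it}\|\le2M,\qquad \E[f_{it}x_{it}]=0,\qquad \E[f_{it}x_{it}x_{it}']=H_i .
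\end{equation}

Two cases are treated together. For $g\in\R^p$ and $b\in\R$, let
\[
e_{it}(g,b)=
\begin{cases}
u_{it}&\text{in the sample case},\\
w_{it}\,|u_{it}-x_{it}'g-b|&\text{in the bootstrap case}.
\end{cases}
\]
In both, $e_{it}$ is Lipschitz in $(g,b)$ with constant $C$. Set
\[
\varepsilon_{it}=e_{it}(0,0),\qquad Z=n^{-1/2}\sum_{i,t}x_{it}\psi_\tau(\varepsilon_{it}).
\]
Stacking over $t$ gives the vectors $u_i$, $\varepsilon_i$, $e_i(g,b)$ and the $T\times p$ matrix $X_i$. For $v\in\R^m$, let $R(v)=\min_a\sum_t\rho_\tau(v_t-a)$. The minimizers are the sample quantiles,
\[
Q(v)=\big\{a:\#\{t:v_t<a\}\le\tau m\le\#\{t:v_t\le a\}\big\}.
\]
The theorem follows from the next lemma, which is proved at the end of the appendix.

\begin{lem}[Quadratic expansion]\label{lem:quad}
Fix $\delta\in\R^p$ and $K\ge\|\delta\|$, and let $h=\delta/\sqrt n$. In either case,
\[
\Delta=\sum_{i=1}^N\Big\{R\big(e_i(g,b_i)-X_ih\big)-R\big(e_i(g,b_i)\big)\Big\}+\delta'Z-\tfrac12\delta'D_N\delta
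\]
satisfies $\sup|\Delta|\pconv0$, where the supremum is over $\|g\|\le K/\sqrt n$ and $b_i\in Q(u_i-X_ig)$, $i\le N$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm}]
We use the convexity lemma in the form of the Basic Corollary of \citet{HP93}. Suppose that $A_n$ are convex random functions on $\R^p$ and that, for each $\delta$,
\[
A_n(\delta)-A_n(0)=-\delta'Z_n+\tfrac12\delta'D\delta+o_p(1),
\]
with $D$ positive definite and $Z_n=O_p(1)$. Then any measurable minimizer of $A_n$ equals $D^{-1}Z_n+o_p(1)$. We apply this to $A_n(\delta)=\sum_iR(e_i(g,b_i)-X_i\delta/\sqrt n)$, which is convex because it is a partial minimum of a jointly convex function.

(a) In the sample case, $\sqrt n(\hat\beta-\beta_0)$ minimizes $A_n$. The vector $Z$ has covariance $V_{NT}$. It is $N^{-1/2}$ times a sum of $N$ independent centered vectors, whose fourth moments are bounded by Lemma~\ref{lem:mix}(c). Lyapunov's theorem shows that $Z$ is asymptotically $\calN(0,V)$, and Lemma~\ref{lem:quad} gives $\sqrt n(\hat\beta-\beta_0)=D^{-1}Z+o_p(1)$.

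(b) In the bootstrap case, let $s_{ij}$ be the sum of $x_{it}$ over cell $j$. Given $S$, the vector $Z$ is a sum of independent centered terms, one for each unit and cell, of norm at most $2Ml/\sqrt n$. Its conditional covariance is
\begin{equation}\label{eq:bootcov}
\frac1N\sum_{i=1}^N\frac{\tau(1-\tau)}T\sum_js_{ij}s_{ij}' .
\end{equation}
This is an average of $N$ independent bounded matrices, so it differs from its mean by $o_p(1)$. For cells of length $l$, the mean is $W_N(l)+O(1/T)$. By Lindeberg's theorem, the law of $Z$ given $S$ converges weakly, in probability, to $\calN(0,W(l))$.

Now take $g=\hat\beta-\beta_0$ and $b_i=\hat\alpha_i-\alpha_{i0}$. Then $b_i\in Q(u_i-X_ig)$ and $e_{it}(g,b_i)=w_{it}|\hat u_{it}|$, so $\sqrt n(\beta^*-\hat\beta)$ minimizes $A_n$. By (a), $\sqrt n\,g=O_p(1)$. Lemma~\ref{lem:quad}, with $K$ arbitrarily large, therefore gives
\[
\sqrt n(\beta^*-\hat\beta)=D^{-1}Z+o_p(1).
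\]
By Markov's inequality, the conditional probability that the remainder exceeds any fixed level tends to zero in probability. This proves (b).

(c) For each $l$ the matrices $W_N(l)$ are bounded. Every subsequence thus has a further subsequence along which $W_N(l)\to W(l)$ for all $l$, and it suffices to prove the equivalence along it. Fix $l$. If $W(l)=V$, the left side of \eqref{eq:consistency} tends to zero in probability by (a), (b) and P\'olya's theorem. If $W(l)\ne V$, the two limiting distribution functions differ at a common continuity point, so the left side exceeds a positive constant with probability tending to one. Finally, $\hat l$ is fixed given $S$, and it lies in a finite set outside an event of arbitrarily small probability. Hence both \eqref{eq:consistency} and $W_N(\hat l)\pconv V$ are equivalent to $\PP\{W(\hat l)=V\}\to1$.
\end{proof}

The next three lemmas concern a single unit, and we omit the index $i$. The first is the calculation behind the conditions of \citet{FHH11}.

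\begin{lem}[Density]\label{lem:dens}
In either case, given $x_t$, the variable $e_t(g,b)$ is negative with probability $\tau$. It has a conditional density that is bounded by $C$ and whose value at $v$ is within $C(|v|+\|g\|+|b|)$ of $f(0\mid x_t)$.
\end{lem}

\begin{proof}
The sample case follows from the model and (A3). In the bootstrap case, $e_t(g,b)$ almost surely has the sign of $w_t$, so (B2) gives the first claim. With $m=x_t'g+b$, the conditional density at $v\ne0$ is
\[
\int_{wv>0}\big\{f(m+v/w\mid x_t)+f(m-v/w\mid x_t)\big\}\,\frac{dG(w)}{|w|}.
\]
The integrating measure has mass $1/2$ by (B4). By (A3) and (B3), each term in braces is bounded and is within $C(|m|+|v|)$ of $f(0\mid x_t)$.
\end{proof}

The vectors $\xi_t=(x_t,u_t,w_t)$ are identically distributed. Periods at least $l$ apart lie in different cells, so $(\xi_t)$ also has $\beta$-mixing coefficients at most $C\varrho^k$. That is, making the two sides of a time gap of length $k$ independent changes the joint law by at most $C\varrho^k$ in total variation. We call this operation a cut. Fix $q=\lceil C_0\log T\rceil$, with $C_0$ so large that a cut at a gap of length at least $q$ costs at most $T^{-2p-7}$. The following consequences of blocking are standard; compare \citet{Yu94}.

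\begin{lem}[Mixing]\label{lem:mix}
Let $\phi$ be measurable with $|\phi|\le1$, and put $\sigma^2=\E\phi(\xi_1)^2$.
\begin{itemize}
\item[(a)] The joint law of $\xi_t$ and $(\xi_s)_{|s-t|\ge q}$ is within $3T^{-2}$ of the product of their laws in total variation.
\item[(b)] With probability at least $1-CT^{-2p-6}$,
\[
\Big|\frac1T\sum_t\phi(\xi_t)-\E\phi(\xi_1)\Big|\le C(\sigma d+d^2).
\]
\item[(c)] If $\E\phi(\xi_1)=0$, then $\E(\sum_t\phi(\xi_t))^4\le CT^2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Cut on both sides of $t$, and then undo the cut between past and future.

(b) Split the periods into residue classes modulo $q$. A class has $m\le2T/q$ members, and repeated cuts make them independent at a cost of at most $mT^{-2p-7}$. Under independence, Bernstein's inequality bounds the absolute centered sum over the class by $C(\sigma\sqrt{m\log T}+\log T)$, except with probability $2T^{-2p-7}$. Add the bounds and the exceptional probabilities over the $q$ classes.

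(c) Take $t_1\le\dots\le t_4$ with successive gaps $k_1,k_2,k_3$. Cut at the largest gap and, if it is the middle one, at the other two as well. This gives $|\E\prod_j\phi(\xi_{t_j})|\le C\varrho^{\max_jk_j}+C\varrho^{k_1+k_3}$. The two terms sum to $O(T)$ and $O(T^2)$.
\end{proof}

As in \citet{Bahadur66}, we apply the exponential bound on a grid. Let $\Lambda$ be the set of points of $T^{-2}\mathbb Z^{p+2}$ in the unit ball. It has at most $CT^{2p+4}$ points, so the bound in Lemma~\ref{lem:mix}(b) holds simultaneously for a family of functions indexed by $\Lambda$, except with probability $CT^{-2}$. Rounding toward zero takes any point of the unit ball into $\Lambda$, moves it by at most $CT^{-2}$, and does not increase its norm.

We now define the set on which the argument rests. Fix $\lambda\in(0,1]$ and put $r=\lambda/\sqrt n$, so that $d^2=o(r)$ by \eqref{eq:rate}. From here on, constants may depend on $K$ but not on $\lambda$, while the meaning of ``large $T$'' may depend on both. Fix nonrandom $g_0,h_0\in\R^p$ of norm at most $K/\sqrt n$. Call $\theta=(g,b,a)\in\R^{p+2}$ a \emph{fit} if, for some set $J$ of at least $T-2q$ periods,
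\[
\|g-g_0\|\le r,\qquad
b\in Q\big((u_t-x_t'g)_{t\in J}\big),\qquad
a\in Q\big((e_t(g,b)-x_t'h_0)_{t\in J}\big).
\]
The set $\calF$ of fits depends only on the data and weights of the unit in question.

\begin{lem}[All fits are close]\label{lem:fits}
There is a constant $C_1$ such that, with probability at least $1-CT^{-2}$, every fit has norm at most $C_1d$ and any two fits are within $C_1r$ of each other.
\end{lem}

\begin{proof}
For $v\in\R^T$, let $\calI(v)$ be the closed interval between the order statistics of ranks $\lceil\tau T-2q\rceil$ and $\lfloor\tau T+2q\rfloor+1$. Equivalently,
\[
\calI(v)=\big\{a:\#\{t:v_t\le a\}\ge\tau T-2q,\ \ \#\{t:v_t<a\}\le\tau T+2q\big\}.
\]
Three properties are immediate:
\begin{itemize}
\item[(i)] $\calI(v)$ contains $Q((v_t)_{t\in J})$ whenever $|J|\ge T-2q$;
\item[(ii)] if each entry of $v$ moves by at most $s$, so does each endpoint of $\calI(v)$;
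\item[(iii)] the interior of $\calI(v)$ contains at most $4q$ entries of $v$.
\end{itemize}

\emph{Norm.} Let $v$ be $u$ or $\varepsilon$. For a constant $L$, Lemma~\ref{lem:dens} gives $\PP\{v_t\le Ld\}\ge\tau+cLd$ and $\PP\{v_t\le-Ld\}\le\tau-cLd$. By Lemma~\ref{lem:mix}(b), the sample proportions are within $Cd$ of these probabilities, except with probability $CT^{-2}$. Since $q/T=o(d)$, a large $L$ puts $\calI(u)$ and $\calI(\varepsilon)$ inside $[-Ld,Ld]$. For any fit, (i) and (ii) now give, in turn,
\begin{equation}\label{eq:loc}
b\in\calI(u-Xg)\subset[-Cd,Cd],\qquad
a\in\calI\big(e(g,b)-Xh_0\big)\subset[-Cd,Cd].
\end{equation}
As $\|g\|=o(d)$, the first claim follows.

\emph{Distance.} Let $v(g,b)$ be either $u-Xg$ or $e(g,b)-Xh_0$. By Lemma~\ref{lem:dens} and (A3), the event $|v_t(g,b)-a|\le r/4$ has probability between $cr$ and $Cr$ for all $(g,b,a)$ in a small fixed ball about the origin. We have $d\sqrt r+d^2=o(r)$ and $q=o(Tr)$. Hence, by Lemma~\ref{lem:mix}(b), except with probability $CT^{-2}$,
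\begin{equation}\label{eq:count}
\#\{t:|v_t(g,b)-a|\le r/4\}\ge cTr/2>4q
\end{equation}
at all points of $\Lambda$ in that ball.

It follows that, for any fit, both intervals $\calI(\cdot)$ in \eqref{eq:loc} have length at most $r$. Otherwise, let $m$ be the midpoint of a longer one and round $(g,b,m)$ to the grid. This changes each $v_t(g,b)-m$ by $O(T^{-2})=o(r)$, so \eqref{eq:count} contradicts (iii).

Now take two fits $(g,b,a)$ and $(\bar g,\bar b,\bar a)$. Since $\|g-\bar g\|\le2r$, properties (i) and (ii) put $\bar b$ within $Cr$ of $\calI(u-Xg)$, so $|b-\bar b|\le Cr$. They then put $\bar a$ within $Cr$ of $\calI(e(g,b)-Xh_0)$, so $|a-\bar a|\le Cr$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
For $\theta=(g,b,a)$, define
\begin{align}
\eta_{it}(\theta)
&=\rho_\tau\big(e_{it}(g,b)-a-x_{it}'h\big)-\rho_\tau\big(e_{it}(g,b)-a\big)
 +x_{it}'h\,\psi_\tau(\varepsilon_{it})-\tfrac12h'H_ih\notag\\
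&=x_{it}'h\int_0^1\Big\{I\big(e_{it}(g,b)<a+s\,x_{it}'h\big)-I(\varepsilon_{it}<0)\Big\}\,ds-\tfrac12h'H_ih .\label{eq:knight}
\end{align}
The second line, a form of the identity of \citet{Knight98}, follows by integrating $\rho_\tau'=\psi_\tau$. The first line shows that $\eta_{it}$ is Lipschitz in $\theta$ with constant $C$, and the second that $|\eta_{it}|\le Cn^{-1/2}$.

\emph{Step 1: reduction to independent units.} Take $a_i^0\in Q(e_i(g,b_i))$ and $a_i^1\in Q(e_i(g,b_i)-X_ih)$. Using each of these minimizers as a trial value in the other minimization gives
\[
\sum_{i,t}\eta_{it}(g,b_i,a_i^1)\ \le\ \Delta\ \le\ \sum_{i,t}\eta_{it}(g,b_i,a_i^0).
\]
Cover $\{\|g\|\le K/\sqrt n\}$ by balls of radius $r$ with centers $g_0$ in that set. The number of balls needed does not depend on $n$. If $\|g-g_0\|\le r$, then $(g,b_i,a_i^0)$ is a fit for $h_0=0$ and $(g,b_i,a_i^1)$ is a fit for $h_0=h$. Fix a center $g_0$, a value $h_0\in\{0,h\}$ and a sign, and let
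\[
Y_i=\sup_{\theta\in\calF_i}\ \pm\sum_t\eta_{it}(\theta).
\]
These variables are independent, and $|Y_i|\le CTn^{-1/2}$. We will show that, uniformly in $i$,
\begin{equation}\label{eq:goal}
\E Y_i\le C\lambda/N,\qquad \E Y_i^2=o(1/N).
\end{equation}
Chebyshev's inequality then gives $\sum_iY_i\le C\lambda+o_p(1)$ for each of the finitely many choices. Hence $\sup|\Delta|\le C\lambda+o_p(1)$, and the lemma follows because $\lambda$ is arbitrary.

\emph{Step 2: bounds at a fixed point.} Omit $i$ again. For nonrandom $\theta$ with $\|\theta\|\le C_1d$,
\begin{equation}\label{eq:three}
|\E\eta_t(\theta)|\le\frac{Cd^2}{\sqrt n},\qquad
\E\eta_t(\theta)^2\le\frac{Cd}{n},\qquad
\E\sup_{\|\bar\theta-\theta\|\le C_1r}|\eta_t(\bar\theta)-\eta_t(\theta)|\le\frac{Cr}{\sqrt n}.
\end{equation}
All three bounds come from Lemma~\ref{lem:dens}. Given $x_t$, the integrand in \eqref{eq:knight} has mean $f(0\mid x_t)(a+s\,x_t'h)+O(d^2)$. By \eqref{eq:orth}, the term in $a$ contributes zero to $\E\eta_t$, and the term in $s$ cancels $\frac12h'Hh$. This is the first bound. The integrand vanishes unless $|\varepsilon_t|\le Cd$, an event of probability at most $Cd$, and $h'Hh=O(1/n)$. This gives the second. For the third, fix $s$. The integrand is the same at all the points $\bar\theta$ unless $|e_t(g,b)-a-s\,x_t'h|\le Cr$, an event of probability at most $Cr$.

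\emph{Step 3: the mean.} For each $t$, let $\theta^{(t)}$ be the fit that uses $g=g_0$, $J=\{s:|s-t|\ge q\}$ and the smallest sample quantiles. Define
\[
\Gamma(\xi_t,\theta)=I(\|\theta\|\le C_1d)\sup_{\|\bar\theta-\theta\|\le C_1r}\pm\eta_t(\bar\theta).
\]
Then $|\Gamma|\le Cn^{-1/2}$, and on the event of Lemma~\ref{lem:fits} we have $Y\le\sum_t\Gamma(\xi_t,\theta^{(t)})$. By \eqref{eq:three}, $\E\Gamma(\xi_t,\theta)\le Cn^{-1/2}(d^2+r)$ for every nonrandom $\theta$. Since $\theta^{(t)}$ is a function of $(\xi_s)_{|s-t|\ge q}$, Lemma~\ref{lem:mix}(a) extends this bound to $\theta=\theta^{(t)}$ at a cost of $Cn^{-1/2}T^{-2}$. Including the exceptional event of Lemma~\ref{lem:fits}, we obtain
\[
\E Y\le CTn^{-1/2}(d^2+r+T^{-2})\le CTn^{-1/2}r=C\lambda/N .
\]

\emph{Step 4: the second moment.} Apply Lemma~\ref{lem:mix}(b) to $\phi=\sqrt n\,\eta_t(\theta)/C$ at the points of $\Lambda$ with $\|\theta\|\le C_1d$. By the first two bounds in \eqref{eq:three}, except with probability $CT^{-2}$,
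\[
\Big|\sum_t\eta_t(\theta)\Big|\le CTn^{-1/2}d^{3/2}
\]
at all these points. Rounding changes the sum by at most $C/T\le Cn^{-1/2}$, and $Td^{3/2}\ge1$, so the bound extends to all $\|\theta\|\le C_1d$. On the event of Lemma~\ref{lem:fits} it therefore applies to $|Y|$. Consequently,
\[
\E Y^2\le\frac{CT^2}{n}\,(d^3+T^{-2})\le\frac CN\cdot\frac{(\log T)^3}{\sqrt T}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{rem}\label{rem:space}
The theorem also holds when both minimizations are restricted to a set that contains a max-norm ball of fixed radius about the true parameter. The unrestricted slopes are within $O_p(n^{-1/2})$ of $\beta_0$. By \eqref{eq:loc}, property (ii) and a union bound over $i\le N\le T$, the unrestricted intercepts $\hat\alpha_i$ and $\alpha_i^*$ are within $O_p(d)$ of $\alpha_{i0}$, uniformly in $i$. With probability tending to one, the unrestricted minimizers are thus feasible, and then every restricted minimizer is an unrestricted one.
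\end{rem}

\begin{thebibliography}{99}

\bibitem[Arellano et~al.(2026)]{AHW26}
Arellano, M., A. Higgins, and M. Weidner (2026): ``Quantile Methods in Large Panels with Fixed Effects,'' arXiv:2610.38665.

\bibitem[Bahadur(1966)]{Bahadur66}
Bahadur, R. R. (1966): ``A Note on Quantiles in Large Samples,'' \emph{Annals of Mathematical Statistics}, 37, 577--580.

\bibitem[Chiang and Wu(2026)]{CW26}
Chiang, H. D., and W. B. Wu (2026): ``Bias Correction and Inference for Panel Quantile Regression,'' arXiv:2610.36443.

\bibitem[Feng et~al.(2011)]{FHH11}
Feng, X., X. He, and J. Hu (2011): ``Wild Bootstrap for Quantile Regression,'' \emph{Biometrika}, 98, 995--999.

\bibitem[Galvao et~al.(2020)]{GGV20}
Galvao, A. F., J. Gu, and S. Volgushev (2020): ``On the Unbiased Asymptotic Normality of Quantile Regression with Fixed Effects,'' \emph{Journal of Econometrics}, 218, 178--215.

\bibitem[Galvao et~al.(2025)]{GLP25}
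Galvao, A. F., C. Lamarche, and T. Parker (2025): ``Partitioned Wild Bootstrap for Panel Data Quantile Regression,'' arXiv:2507.18494.

\bibitem[Galvao et~al.(2024)]{GPX24}
Galvao, A. F., T. Parker, and Z. Xiao (2024): ``Bootstrap Inference for Panel Data Quantile Regression,'' \emph{Journal of Business \& Economic Statistics}, 42, 628--639.

\bibitem[Hjort and Pollard(1993)]{HP93}
Hjort, N. L., and D. Pollard (1993): ``Asymptotics for Minimisers of Convex Processes,'' research report, arXiv:1107.3806.

\bibitem[Kato et~al.(2012)]{KGM12}
Kato, K., A. F. Galvao, and G. V. Montes-Rojas (2012): ``Asymptotics for Panel Quantile Regression Models with Individual Effects,'' \emph{Journal of Econometrics}, 170, 76--91.

\bibitem[Knight(1998)]{Knight98}
Knight, K. (1998): ``Limiting Distributions for $L_1$ Regression Estimators under General Conditions,'' \emph{Annals of Statistics}, 26, 755--770.

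\bibitem[Koenker(2004)]{Koenker04}
Koenker, R. (2004): ``Quantile Regression for Longitudinal Data,'' \emph{Journal of Multivariate Analysis}, 91, 74--89.

\bibitem[Koenker and Bassett(1978)]{KB78}
Koenker, R., and G. Bassett (1978): ``Regression Quantiles,'' \emph{Econometrica}, 46, 33--50.

\bibitem[Lamarche and Parker(2023)]{LP23}
Lamarche, C., and T. Parker (2023): ``Wild Bootstrap Inference for Penalized Quantile Regression for Longitudinal Data,'' \emph{Journal of Econometrics}, 235, 1799--1826.

\bibitem[Pollard(1991)]{Pollard91}
Pollard, D. (1991): ``Asymptotics for Least Absolute Deviation Regression Estimators,'' \emph{Econometric Theory}, 7, 186--199.

\bibitem[Volgushev et~al.(2019)]{VCC19}
Volgushev, S., S.-K. Chao, and G. Cheng (2019): ``Distributed Inference for Quantile Regression Processes,'' \emph{Annals of Statistics}, 47, 1634--1662.

\bibitem[Yu(1994)]{Yu94}
Yu, B. (1994): ``Rates of Convergence for Empirical Processes of Stationary Mixing Sequences,'' \emph{Annals of Probability}, 22, 94--116.

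\end{thebibliography}

\end{document}
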